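\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rr}{R\textsuperscript{2}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem*{theorem*}{Theorem}

\title{A direct proof that robust MDPs are twice regularized MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A robust Markov decision process (MDP) scores a policy by its worst value over a set of models. Derman, Geist and Mannor proved that, under rectangular uncertainty, this value solves a convex program built from the nominal model and two regularizers. Their argument combines robust dynamic programming with Fenchel--Rockafellar duality. Later work makes it possible to drop the duality, but still passes through the fixed point of a nonlinear contraction. We derive the theorem from the definitions by using one telescoping sum twice. The proof needs no duality, contraction estimate or fixed-point theorem, and the uncertainty sets need not be convex or compact. The robust Bellman equation, which the original proof takes as known, is obtained along the way.
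\end{abstract}

\section{Introduction}
\label{sec:intro}

The rewards and transitions of an MDP are rarely known exactly. Robust MDPs account for this by letting the model range over an uncertainty set $\Uc$ and assigning to each policy $\pi$ its worst-case value $v^{\pi,\Uc}$ \cite{iyengar,nilim,wiesemann}. Regularized MDPs keep a single model and subtract a penalty from its Bellman operator \cite{geist}.

Derman, Geist and Mannor \cite{dgm} showed that the first approach is an instance of the second, once the penalty is allowed to depend on both the policy and the value. Their main theorem \cite[Thm.~4.1]{dgm} identifies $v^{\pi,\Uc}$ as the solution of
\begin{equation}
\label{eq:co}
\max_{v\in\R^{\St}}\ \ip{v,\mu_0}\quad\text{s.t.}\quad
v(s)\le T^{\pi}_{(P_0,r_0)}v(s)-\sigma_{\Rc_s}(-\pi_s)-\sigma_{\Pc_s}(-\gamma v\cdot\pi_s)\quad\forall s\in\St.
\tag{CO}
\end{equation}
Here $(P_0,r_0)$ is the nominal model, and the penalties are the support functions of the reward and transition perturbations allowed at $s$.

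The proofs we know of rely on an auxiliary object. One shows that the robust Bellman operator is a contraction and obtains its fixed point from Banach's theorem. One then proves that this point is the worst-case value, and iterates the operator to compare it with the feasible points of \eqref{eq:co}. We work with the worst-case value from the start. A telescoping sum shows that it lies above every feasible point, and the same sum shows that it is feasible. Sec.~\ref{sec:related} compares the two routes and credits the classical ideas we use.

Our contributions are as follows: (i) We give a short, self-contained proof of the theorem for arbitrary $s$-rectangular sets and stochastic policies, including uniqueness of the solution. (ii) We show that the proof also covers the norm balls of \cite{dgm} under the radius bound of that paper, although their elements need not be transition kernels. (iii) We deduce the characterization of optimal policies in twice regularized (\rr) MDPs, again without a fixed-point theorem.

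\medskip\noindent\textbf{Notations.}
We write $\Delta_{\mathcal Z}$ for the probability simplex on a finite set $\mathcal Z$, $\one$ for the all-ones vector, and $\ip{\cdot,\cdot}$ and $\norm{\cdot}$ for the Euclidean inner product and norm. Inequalities, infima and suprema of vectors are taken coordinatewise. A nonempty set $Z$ has support function $\sigma_Z(y):=\sup_{z\in Z}\ip{z,y}$, so that $\inf_{z\in Z}\ip{z,y}=-\sigma_Z(-y)$.

\section{Preliminaries}
\label{sec:prelim}

We first define the value of a single model and record the identity on which the paper rests. We then describe the robust setting of \cite{dgm}.

\paragraph{Discounted MDPs.}
Fix finite state and action spaces $\St$ and $\A$, a discount factor $\gamma\in(0,1)$, and an initial distribution $\mu_0$ with positive entries. Put $\X:=\St\times\A$. A \emph{model} $m=(P,r)$ consists of a kernel $P\in\Delta_{\St}^{\X}$ and a reward $r\in\R^{\X}$. For a policy $\pi\in\Delta_{\A}^{\St}$, let $r^\pi(s):=\sum_a\pi_s(a)r(s,a)$ and $P^\pi(s,s'):=\sum_a\pi_s(a)P(s'|s,a)$. The evaluation operator and the value function of $m$ are
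\[
T^\pi_m v:=r^\pi+\gamma P^\pi v,\qquad v^\pi_m:=\sum_{t\ge0}(\gamma P^\pi)^t r^\pi .
\]
Splitting off the term $t=0$ gives $T^\pi_mv^\pi_m=v^\pi_m$. Moreover, for every $v\in\R^{\St}$,
\begin{equation}
\label{eq:tel}
v^\pi_m-v=\sum_{t\ge0}(\gamma P^\pi)^t\,(T^\pi_m v-v),
\end{equation}
because the terms containing $r^\pi$ add up to $v^\pi_m$ and the remaining terms $(\gamma P^\pi)^{t+1}v-(\gamma P^\pi)^tv$ telescope to $-v$.

\paragraph{Robust MDPs.}
Throughout, the set of models is $\Uc=(P_0+\Pc)\times(r_0+\Rc)$. As in \cite{dgm}, it is \emph{$s$-rectangular}: $\Pc=\times_{s}\Pc_s$ and $\Rc=\times_s\Rc_s$ for nonempty sets $\Pc_s\subseteq\R^{\X}$ and $\Rc_s\subseteq\R^{\A}$. An element $p_s\in\Pc_s$ adds $p_s(s',a)$ to $P_0(s'|s,a)$, and an element $\rho_s\in\Rc_s$ adds $\rho_s(a)$ to $r_0(s,a)$. The \emph{robust value function} is
\[
v^{\pi,\Uc}:=\inf_{m\in\Uc}v^\pi_m .
\]
We do not require the infimum to be attained. With $[v\cdot\pi_s](s',a):=v(s')\pi_s(a)$, the constraint of \eqref{eq:co} reads $v\le T^\pi v$, where
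\[
T^\pi v(s):=T^{\pi}_{(P_0,r_0)}v(s)-\sigma_{\Rc_s}(-\pi_s)-\sigma_{\Pc_s}(-\gamma v\cdot\pi_s).
\]

The claim that $v^{\pi,\Uc}$ solves \eqref{eq:co} presupposes that $v^{\pi,\Uc}$ is finite, and we keep this convention. It amounts to $\sigma_{\Rc_s}(-\pi_s)<\infty$ for all $s$. Indeed, this condition bounds $r^\pi$ from below on $\Uc$. If it fails at $s$, then varying $\rho_s$ alone sends $v^\pi_m(s)$ to $-\infty$, and \eqref{eq:co} has no feasible point. Since the matrices $P^\pi$ are bounded, the convention makes $T^\pi v$ finite as well.

\section{Reward-robust MDPs}
\label{sec:reward}

We begin with a known kernel, $\Pc=\{0\}$, to locate the difficulty. The weights $(\gamma P_0^\pi)^t$ in \eqref{eq:tel} are then nonnegative and common to all models. By rectangularity, the rewards at all states can approach their infima together, so
\[
v^{\pi,\Uc}=\sum_{t\ge0}(\gamma P_0^\pi)^t\,\tilde r,\qquad \tilde r(s):=r_0^\pi(s)-\sigma_{\Rc_s}(-\pi_s).
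\]
Thus \eqref{eq:co} is the linear program that evaluates the penalized reward $\tilde r$. This is \cite[Thm.~3.1]{dgm}, which is also a special case of Thm.~\ref{thm:main} below.

When the kernel is uncertain, the weights move with the model, and minimizing the residual $T^\pi_mv-v$ need not minimize the sum in \eqref{eq:tel}. The next section gets around this by choosing $v$ so that all the least residuals have the same sign.

\section{General robust MDPs}
\label{sec:general}

We now let both rewards and transitions vary. The following is the main theorem of \cite{dgm} (see proof in Appx.~\ref{apx:main}).

\begin{theorem}[General robust MDP]
\label{thm:main}
For every policy $\pi$, the problem \eqref{eq:co} is convex and has $v^{\pi,\Uc}$ as its unique optimal solution. Moreover, $v^{\pi,\Uc}=T^\pi v^{\pi,\Uc}$, and $v\le v^{\pi,\Uc}$ for every feasible $v$.
\end{theorem}

The idea is to measure all values relative to $w:=v^{\pi,\Uc}$. By \eqref{eq:tel}, the excess $v^\pi_m-w$ is a discounted sum of the residuals $T^\pi_mw-w$. At each state the least residual is at most zero, since $T^\pi_mw\le v^\pi_m$ for all $m$. Rectangularity lets one model realize all the least residuals, up to an arbitrarily small error. If one of them were negative, the others could not compensate for it. That model would then do worse than the worst case.

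\begin{remark}
\label{rmk:beta}
The rows of $P$ need not sum to one. Suppose only that $P^\pi\ge0$ and $\gamma P^\pi\one\le\beta\one$ for all models and policies, with a fixed $\beta<1$. Then the series of Sec.~\ref{sec:prelim} converge and $\sum_t(\gamma P^\pi)^t\one\le\one/(1-\beta)$. The proofs of Thm.~\ref{thm:main} and Cor.~\ref{cor:opt} use nothing else about the kernels, so they hold with $1-\beta$ in place of $1-\gamma$.
\end{remark}

This matters for the full norm balls of \cite{dgm}, which do not preserve row sums, as noted in \cite{kumar}. For them we obtain the following (see proof in Appx.~\ref{apx:ball}).

\begin{corollary}
\label{cor:ball}
Let $\Pc_s$ and $\Rc_s$ be the Euclidean balls about $0$ with radii $\alpha_s^P$ and $\alpha_s^r$, where
\begin{equation}
\label{eq:radius}
\alpha_s^P\le\min_{s',a}P_0(s'|s,a)\quad\text{and}\quad\gamma\bigl(1+\alpha_s^P\sqrt{|\St|}\bigr)<1\qquad\forall s\in\St.
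\end{equation}
Then Thm.~\ref{thm:main} holds, and
$T^\pi v(s)=T^\pi_{(P_0,r_0)}v(s)-\norm{\pi_s}\bigl(\alpha_s^r+\gamma\alpha_s^P\norm{v}\bigr)$.
\end{corollary}

Condition \eqref{eq:radius} is equivalent to the bounded-radius assumption \cite[Asm.~5.1]{dgm}. The ball formula appears in \cite[Cor.~4.1]{dgm} before that assumption is made, but it can fail when the balls produce negative transition weights. Appx.~\ref{apx:examples} gives an example, and another showing that rectangularity cannot be dropped from Thm.~\ref{thm:main}.

\section{\texorpdfstring{\rr}{R2} MDPs}
\label{sec:r2}

So far the policy was fixed. To optimize it, set $v^{*,\Uc}:=\sup_\pi v^{\pi,\Uc}$ and $T^*v:=\sup_\pi T^\pi v$. We call $\pi$ \emph{greedy} for $v$ if $T^\pi v=T^*v$, and \emph{optimal} if $v^{\pi,\Uc}=v^{*,\Uc}$. For balls, $T^\pi$ and $T^*$ are the \rr{} Bellman operators of \cite{dgm}, where the \rr{} value functions are defined as their fixed points and constructed by contraction. Thm.~\ref{thm:main} provides these fixed points directly (see proof in Appx.~\ref{apx:opt}).

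\begin{corollary}[\rr{} optimal policy]
\label{cor:opt}
The only fixed point of $T^\pi$ is $v^{\pi,\Uc}$, and the only fixed point of $T^*$ is $v^{*,\Uc}$. Optimal policies exist, and they are exactly the policies that are greedy for $v^{*,\Uc}$. In the setting of Cor.~\ref{cor:ball}, the optimal policy is unique if $\alpha_s^r+\gamma\alpha_s^P\norm{v^{*,\Uc}}>0$ for all $s$.
\end{corollary}

This recovers \cite[Thm.~5.1]{dgm}. The positivity condition is implicit there, since zero radii give an ordinary MDP, which may have several optimal policies.

\section{Related Work}
\label{sec:related}

Thm.~\ref{thm:main} is due to Derman, Geist and Mannor \cite{dgm}. They take from the robust MDP literature the fact that $v^{\pi,\Uc}$ is the fixed point of a monotone contraction. From it they derive a robust linear program, extending \cite[Lemma~3.2]{iyengar}, and they rewrite its constraints by two applications of Fenchel--Rockafellar duality. The extended version \cite{dmgm} follows the same plan.

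It was already known that the duality can be avoided. Writing a robust linear constraint through support functions is standard in robust optimization \cite{soyster,bental}, and Kumar et al.\ \cite{kumar} separate the nominal model from its perturbation for $\ell_p$-constrained robust MDPs. We claim no novelty for this step, which is Eq.~\eqref{eq:inf} below.

The shortest earlier route we know of combines that step with the contraction lemma of Grand-Cl\'ement and Petrik \cite[Lemma~3.1]{gp}, a version of which is in \cite{nilim}. The lemma says that the fixed point of a monotone contraction $F$ maximizes any increasing objective over $\{v:v\le Fv\}$. Written out in full, this route needs four further steps:
\begin{enumerate}
\item[(a)] a sup-norm contraction estimate for the nonlinear operator $T^\pi$;
\item[(b)] Banach's theorem, to produce a fixed point $u$;
\item[(c)] monotone iteration of $T^\pi$ and a limit, to show that feasible points lie below $u$;
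\item[(d)] the identification $u=v^{\pi,\Uc}$ \cite{iyengar,nilim,wiesemann}, which compares $u$ with the value of every model and then selects a nearly worst model.
\end{enumerate}
Our proof consists of one comparison and one selection, which is about the work of (d) alone. We apply the comparison to an arbitrary feasible point and make the selection at $v^{\pi,\Uc}$. As a result $u$ is never introduced, and (a)--(c) are not needed. A recent account of the operator approach is given in \cite{notes}.

The ideas behind our argument come from ordinary dynamic programming. Identity \eqref{eq:tel} underlies the performance difference lemma \cite{kakade} and potential-based reward shaping \cite{ng}. The inequality $T^\pi w\le w$ is the first step in the proof of Tarski's theorem \cite{tarski}, and our selection is Howard's improvement step \cite{howard}, performed by the adversary. The closest argument we know is the proof of the fundamental theorem of finite MDPs in Szepesv\'ari's notes \cite{szepesvari}. It also starts from the extremal value over stationary policies, proves a one-sided Bellman inequality and acts greedily, and it concludes by iterating a contraction. We carry this order of steps over to an adversary with an arbitrary set of choices, and let \eqref{eq:tel} settle both feasibility and optimality in \eqref{eq:co}. Dynamic programming without contraction has a long history \cite{strauch,bertsekas}. Finally, our selection is an approximate form of the simultaneous solvability property isolated by Grand-Cl\'ement, Si and Wang \cite{gsw}.

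\section{Conclusion and future work}

We have derived the equivalence between robust and twice regularized MDPs from the definition of a support function, a telescoping sum and a statewise choice of model. The robust Bellman equation and the existence of optimal policies follow from the same argument. Contraction remains the natural tool for convergence rates of planning algorithms, which we have not addressed. It would be interesting to extend the proof to general state spaces, where the measurability of the robust value and of the selected model has to be established.

\begin{thebibliography}{99}
\small
\bibitem{bental} A.~Ben-Tal, D.~den Hertog and J.-P.~Vial. Deriving robust counterparts of nonlinear uncertain inequalities. \emph{Mathematical Programming}, 149:265--299, 2015.
\bibitem{bertsekas} D.~P.~Bertsekas. Monotone mappings with application in dynamic programming. \emph{SIAM Journal on Control and Optimization}, 15(3):438--464, 1977.
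\bibitem{dgm} E.~Derman, M.~Geist and S.~Mannor. Twice regularized MDPs and the equivalence between robustness and regularization. \emph{NeurIPS}, 2021. arXiv:2110.06267.
\bibitem{dmgm} E.~Derman, Y.~Men, M.~Geist and S.~Mannor. Twice regularized Markov decision processes: The equivalence between robustness and regularization. arXiv:2303.06654, 2023.
\bibitem{geist} M.~Geist, B.~Scherrer and O.~Pietquin. A theory of regularized Markov decision processes. \emph{ICML}, 2019.
\bibitem{notes} J.~Grand-Cl\'ement. Robust Markov decision processes: An introduction using convex optimization and game theory. arXiv:2611.06672, 2026.
\bibitem{gp} J.~Grand-Cl\'ement and M.~Petrik. On the convex formulations of robust Markov decision processes. arXiv:2209.10187, 2022.
\bibitem{gsw} J.~Grand-Cl\'ement, N.~Si and S.~Wang. Dynamic programming-compatible uncertainty sets in robust Markov decision processes. arXiv:2411.08435, 2024.
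\bibitem{howard} R.~A.~Howard. \emph{Dynamic Programming and Markov Processes}. MIT Press, 1960.
\bibitem{iyengar} G.~N.~Iyengar. Robust dynamic programming. \emph{Mathematics of Operations Research}, 30(2):257--280, 2005.
\bibitem{kakade} S.~Kakade and J.~Langford. Approximately optimal approximate reinforcement learning. \emph{ICML}, 2002.
\bibitem{kumar} N.~Kumar, K.~Levy, K.~Wang and S.~Mannor. Efficient policy iteration for robust Markov decision processes via regularization. arXiv:2205.14327, 2022.
\bibitem{ng} A.~Y.~Ng, D.~Harada and S.~Russell. Policy invariance under reward transformations: Theory and application to reward shaping. \emph{ICML}, 1999.
\bibitem{nilim} A.~Nilim and L.~El Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. \emph{Operations Research}, 53(5):780--798, 2005.
\bibitem{soyster} A.~L.~Soyster. Convex programming with set-inclusive constraints and applications to inexact linear programming. \emph{Operations Research}, 21(5):1154--1157, 1973.
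\bibitem{strauch} R.~E.~Strauch. Negative dynamic programming. \emph{Annals of Mathematical Statistics}, 37(4):871--890, 1966.
\bibitem{szepesvari} Cs.~Szepesv\'ari. The fundamental theorem. In \emph{RL Theory}, lecture notes, University of Alberta. \url{https://rltheory.github.io}.
\bibitem{tarski} A.~Tarski. A lattice-theoretical fixpoint theorem and its applications. \emph{Pacific Journal of Mathematics}, 5(2):285--309, 1955.
\bibitem{wiesemann} W.~Wiesemann, D.~Kuhn and B.~Rustem. Robust Markov decision processes. \emph{Mathematics of Operations Research}, 38(1):153--183, 2013.
\end{thebibliography}

\appendix
\section*{Appendix}
The proof of the main theorem is contained in Appx.~\ref{apx:main} and uses only Sec.~\ref{sec:prelim}. The rest of the appendix treats the corollaries and examples.

\section{General robust MDPs}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{apx:main}

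\begin{theorem*}[General robust MDP]
For every policy $\pi$, the problem \eqref{eq:co} is convex and has $v^{\pi,\Uc}$ as its unique optimal solution. Moreover, $v^{\pi,\Uc}=T^\pi v^{\pi,\Uc}$, and $v\le v^{\pi,\Uc}$ for every feasible $v$.
\end{theorem*}

\begin{proof}
Write $w:=v^{\pi,\Uc}$. A perturbation $(p_s,\rho_s)\in\Pc_s\times\Rc_s$ adds $\ip{\rho_s,\pi_s}+\ip{p_s,\gamma v\cdot\pi_s}$ to $T^\pi_{(P_0,r_0)}v(s)$. By the definition of a support function,
\begin{equation}
\label{eq:inf}
T^\pi v=\inf_{m\in\Uc}T^\pi_m v .
\end{equation}
The feasible set is therefore given by the linear inequalities $v\le T^\pi_mv$, $m\in\Uc$, and is convex.

\emph{Feasible points lie below $w$.} If $v$ is feasible, every term of the sum in \eqref{eq:tel} is nonnegative. Hence $v\le v^\pi_m$ for all $m$, that is, $v\le w$.

\emph{The point $w$ is feasible.} For all $m$ we have $T^\pi w\le T^\pi_mw\le T^\pi_mv^\pi_m=v^\pi_m$, so $g:=T^\pi w-w\le0$. Let $\epsilon>0$. At each state $s$, choose a perturbation that comes within $\epsilon$ of the infimum $T^\pi w(s)$. By rectangularity these choices form one model $m=(P,r)\in\Uc$, and $T^\pi_mw-w\le g+\epsilon\one$. Then
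\begin{align*}
0\le v^\pi_m-w&\le\sum_{t\ge0}(\gamma P^\pi)^t(g+\epsilon\one)&&[\text{by \eqref{eq:tel} and }P^\pi\ge0]\\
&\le g+\frac{\epsilon}{1-\gamma}\one&&[(\gamma P^\pi)^tg\le0\text{ for }t\ge1].
\end{align*}
As $\epsilon$ is arbitrary, $g\ge0$, and so $T^\pi w=w$.

Thus $w$ is the greatest feasible point. Since $\mu_0$ has positive entries, $w$ is the unique maximizer.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:ball}}
\label{apx:ball}

\begin{proof}
If $\norm{p_s}\le\alpha_s^P$, then $|p_s(s',a)|\le\alpha_s^P$ and $\sum_{s'}p_s(s',a)\le\alpha_s^P\sqrt{|\St|}$. By \eqref{eq:radius}, Rmk.~\ref{rmk:beta} applies with $\beta:=\max_s\gamma(1+\alpha_s^P\sqrt{|\St|})$. By Cauchy--Schwarz, the ball of radius $\alpha$ has support function $\alpha\norm{\cdot}$. The formula for $T^\pi$ now follows from $\norm{v\cdot\pi_s}=\norm{v}\norm{\pi_s}$.
\end{proof}

We also check that \eqref{eq:radius} is equivalent to \cite[Asm.~5.1]{dgm}. That assumption asks that $\alpha_s^P\le(1-\gamma-\epsilon_s)/(\gamma\sqrt{|\St|})$ for some $\epsilon_s>0$, which is our second inequality. It also bounds $\alpha_s^P$ by the minimum of $\sum_{a,s'}x(a)P_0(s'|s,a)y(s')$ over nonnegative unit vectors $x,y$. The entries of each such vector sum to at least one, so the minimum is at least $\min_{s',a}P_0(s'|s,a)$. Coordinate vectors attain this value, which gives our first inequality.

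\subsection{Two examples}
\label{apx:examples}

Both examples have two states, one action and $\gamma=1/2$.

\emph{Coupled uncertainty.} Let the chain alternate between the states, with rewards $(\theta,-\theta)$ for $|\theta|\le1$. The values are $(2\theta/3,-2\theta/3)$, so $v^{\pi,\Uc}=(-2/3,-2/3)$. With $r_0=0$ and the projections $\Rc_s=[-1,1]$, problem \eqref{eq:co} requires $v(1)\le-1+v(2)/2$. The robust value violates this constraint.

\emph{Negative transition weights.} Take $P_0$ to be the identity, $r_0=(0,1)$ and $\mu_0=(3/4,1/4)$. Let $\alpha_1^P=1/2$ and let all other radii be zero. A perturbation $(x,y)$ of the first row gives the value $(2y/(1-x),\,2)$. The choice $(x,y)=(0,-1/2)$ shows that $\ip{v^{\pi,\Uc},\mu_0}\le-1/4$. Since $v=0$ is feasible, the robust value is not optimal.

\section{\texorpdfstring{\rr}{R2} MDPs}

\subsection{Proof of Corollary~\ref{cor:opt}}
\label{apx:opt}

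\begin{proof}
\emph{Evaluation.} Suppose that $T^\pi v\le v$. By \eqref{eq:inf} and rectangularity, for each $\epsilon>0$ some $m\in\Uc$ satisfies $T^\pi_mv-v\le\epsilon\one$. Then \eqref{eq:tel} gives $v^{\pi,\Uc}\le v^\pi_m\le v+\epsilon\one/(1-\gamma)$. Together with Thm.~\ref{thm:main}, this proves
\begin{equation}
\label{eq:comp}
v\ge T^\pi v\ \Longrightarrow\ v\ge v^{\pi,\Uc},\qquad\qquad v\le T^\pi v\ \Longrightarrow\ v\le v^{\pi,\Uc}.
\end{equation}
Hence the fixed point $v^{\pi,\Uc}$ of $T^\pi$ is unique.

\emph{Optimal policies.} By \eqref{eq:inf}, $T^\pi$ is monotone, and $T^\pi v(s)$ is an infimum of linear functions of $\pi_s$ alone. It is thus upper semicontinuous on the compact set $\Delta_{\A}$, so every $v$ has a greedy policy. The vector $v^*:=v^{*,\Uc}$ is finite, because any fixed $(P,r)\in\Uc$ bounds its entries above by $\max_{s,a}|r(s,a)|/(1-\gamma)$. Let $\pi^*$ be greedy for $v^*$. For every $\pi$,
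\[
T^{\pi^*}v^*\ge T^\pi v^*\ge T^\pi v^{\pi,\Uc}=v^{\pi,\Uc}.
\]
So $T^{\pi^*}v^*\ge v^*$, and \eqref{eq:comp} yields $v^*\le v^{\pi^*,\Uc}\le v^*$. Therefore $\pi^*$ is optimal and $T^*v^*=T^{\pi^*}v^*=v^*$. Conversely, an optimal $\pi$ satisfies $T^\pi v^*=v^*=T^*v^*$, so it is greedy.

\emph{Uniqueness.} Let $T^*v=v$. The first implication in \eqref{eq:comp}, applied to every policy, gives $v\ge v^*$. The second, applied to a policy greedy for $v$, gives $v\le v^*$. Finally, distinct points of $\Delta_{\A}$ are never proportional, so the Euclidean norm is strictly convex on $\Delta_{\A}$. In the setting of Cor.~\ref{cor:ball} with $\alpha_s^r+\gamma\alpha_s^P\norm{v^*}>0$, the map $\pi_s\mapsto T^\pi v^*(s)$ is then strictly concave and has a single maximizer.
\end{proof}

\end{document}
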